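# Blocks Barely Help: A Tight Analysis Of Storage-Aware Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether two datasets over $k$ symbols have the same distribution takes $\Theta(k^{2/3})$ random items. Large datasets, however, are read in blocks, and their items may be arranged arbitrarily. Andoni, Indyk, Onak and Rubinfeld [1] showed that blocks of size $B$ reduce the number of reads by a factor of up to $\sqrt B$ when one dataset is tested against a known distribution. We determine the complexity of the two-sample problem in their model. For datasets stored in $N$ blocks, $k\le NB$, and any sufficiently small constant distance, it is
$$\Theta\big(\min\{k^{2/3},\ N/\log N\}\big).$$
Thus keeping one item from each block read is optimal until the cost comes within a logarithmic factor of a full scan. From that point on, a two-stage resampling estimator is optimal, and it also estimates the distance between the datasets.

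## 1 Introduction

Two-sample testing, also called closeness testing, is a basic way to detect distribution shift between datasets. With i.i.d. samples its complexity is known exactly [2, 3, 13]. A storage system, however, charges per block. Each read returns $B$ items, which may be highly redundant because they were stored together.

Andoni, Indyk, Onak and Rubinfeld [1] asked whether sampling algorithms can use these extra items when the layout is arbitrary. For distinctness, uniformity and identity testing they obtained savings of up to $\sqrt B$, and showed that this is optimal. Their results do not cover two unknown distributions, and to our knowledge that case has remained open.

Two bounds are immediate. Keeping one item per read, or scanning everything, costs $O(\min\{k^{2/3},N\})$. Filling each block with copies of one symbol embeds the classical problem on $N$ items, which gives a lower bound no larger than order $\min\{k,N\}^{2/3}$. These bounds can differ by a factor of $B^{2/3}$, and the one-sample results suggest that the smaller is the truth. We show that the larger is the truth, apart from one logarithmic saving.

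**Our Contributions.**

1. In Section 2 we give an estimator that samples blocks into a buffer and then resamples items inside it. It estimates total variation distance to within $\varepsilon$ using $O(N/(\varepsilon\log N))$ reads, for every block size and alphabet size.
2. In Section 3 we give a lower bound of $\Omega(\min\{k^{2/3}/\varepsilon^{4/3},N/\log N\})$. It holds for adaptive testers, even when the null hypothesis is exact equality.
3. Together with the i.i.d. tester, these results determine the complexity for every small constant $\varepsilon$, with no logarithmic gap.

**Related Work.**

Batu et al. [2] introduced sublinear closeness testing. Chan et al. [3] showed that $O(k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$ i.i.d. samples suffice and that this is optimal. Estimating the distance to constant accuracy takes $\Theta(k/\log k)$ samples [12, 6]. Block sampling has also been studied for histograms and distinct values [4]. Garg et al. [5] study a complementary model, in which one sees a few items from every source.

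Our estimator uses the kind of extrapolation developed for unseen species [8, 14] and lossy population recovery [7, 9]. Lemma 2 is a version of that known tool. Our lower bound uses moment matching [10] and hides light symbols among heavy ones [2, 13]. The interpolation nodes in Lemma 3, squares together with one extra point, follow Špalek [11]. The new step moves a discrepancy between the datasets from short runs of a symbol to runs as long as a block, at a total cost independent of the number of scales.

## 2 Setting and Algorithm

Datasets $X$ and $Y$ each contain $m=NB$ items from $[k]$, stored in $N\ge2$ blocks of size $B\ge2$. Their empirical distributions are $p$ and $q$. A *read* reveals one block, chosen adaptively. A tester must accept if $p=q$ and reject if $d_{\rm TV}(p,q)\ge\varepsilon$, with probability at least $2/3$ for every layout. Let $Q(N,B,k,\varepsilon)$ be the least worst-case number of reads of such a tester.

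The baseline discards almost everything it reads.

> **Algorithm 1: OneItemPerBlock**
> 1. To draw from $p$ or $q$, read a uniform block of that dataset and keep a uniform item.
> 2. Run the tester of [3] on these i.i.d. draws.

Our estimator uses a finitely supported family of weights $(c_\lambda)$, with $|\lambda|\le1/2$, and a function $h:\mathbb N\to\mathbb R$. Both are constructed in Appendix A. Set $\chi_t=1$ for blocks $t$ of $X$ and $\chi_t=-1$ for blocks of $Y$.

> **Algorithm 2: BufferResample**
> 1. Load each block into a buffer independently with probability $\rho$.
> 2. For $z>0$ and each $\lambda$, consider retaining every item of each buffered block $t$ independently with probability $1-e^{-z(1+\lambda\chi_t)/B}$.
> 3. Let $U_i$ be the number of buffered blocks that retain a copy of symbol $i$. Put $G_i(z,\lambda)=\mathbb E[h(U_i)\mid\text{buffer}]$.
> 4. **Return** $\displaystyle \widehat d=\frac1{2N}\sum_i\int_0^\infty\sum_\lambda c_\lambda G_i(z,\lambda)\,\frac{dz}{z^2}$.

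Only the first step reads from storage. To obtain a tester, estimate the distance to within $\varepsilon/3$ and compare the result with $\varepsilon/2$.

## 3 Theory

### 3.1 Notations and Assumptions

Logarithms are natural and $\mathbb N$ includes $0$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over product measures and satisfies $d_{\rm TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. We count reads only and make no assumption on the layout.

### 3.2 Main Result

**Theorem 1.** *There is an absolute $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, all $N,B\ge2$ and all $2\le k\le NB$,*
$$Q(N,B,k,\varepsilon)=\Theta_\varepsilon\big(\min\{k^{2/3},\,N/\log N\}\big).$$

This follows from two results whose constants are absolute.

**Theorem 2.** *For all $N,B,k$ and $\varepsilon\in(0,1)$, the distance $d_{\rm TV}(p,q)$ can be estimated to within $\varepsilon$, with probability at least $2/3$, using $O(N/(\varepsilon\log N))$ nonadaptive reads.*

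**Theorem 2 Proof Sketch:** The contribution of a symbol is approximated by an integral of the probability that resampling erases it from both datasets. The function $h$ extrapolates this probability from the buffer to all blocks. Integrating over $z$ handles all multiplicities at once. The influence of a block is an entropy-like sum, which Jensen's inequality bounds independently of $B$ and $k$. The full proof is in Appendix B.1.

#### 3.2.1 Lower Bound Analysis

**Theorem 3.** *If $\varepsilon\le\varepsilon_0$ and $\varepsilon^{-4}\le k\le\varepsilon NB$, then*
$$Q(N,B,k,\varepsilon)\ge c\min\{k^{2/3}/\varepsilon^{4/3},\ N/\log N\}.$$

**Theorem 3 Proof Sketch:** Store symbols in runs of lengths $1,2,4,\dots,B$, and plant about $\Delta=\varepsilon m$ symbols that occur in only one dataset. Exact moment matching cannot hide them, because the sum of squared count differences is zero under the null and positive otherwise.

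We show that this obstruction can be moved from each run length to the next, using $O(\Delta)$ further items in total. At length $B$ it amounts to only about $\Delta/B^2$ pairs of runs. A sample of rate $\rho$ sees $\rho^2\Delta/B^2$ of these pairs, while heavy symbols create fluctuations of size $\sqrt{\rho N}$. The discrepancy therefore stays hidden while $\rho N\ll(m/\varepsilon)^{2/3}$.

Each move uses interpolation of degree $\Theta(\log N)$, which is accurate when $\rho\ll1/\log N$. The full proof is in Appendix B.2.

**Proof of Theorem 1.** For the upper bound, use the cheaper of Algorithm 1 and Theorem 2. For the lower bound, apply Theorem 3 with alphabet size $\lfloor\varepsilon k\rfloor$. If this is below $\varepsilon^{-4}$, then $k=O_\varepsilon(1)$, and it suffices that one read is necessary. ∎

### 3.3 Complexity Analysis

Table 1: Block reads for a small constant $\varepsilon$.

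| Method | Task | Reads |
|---|---|---|
| Full scan | Exact distance | $2N$ |
| One item per block, with [12] | Estimation | $O(k/\log k)$ |
| One item per block, with [3] | Testing | $O(k^{2/3})$ |
| BufferResample (Theorem 2) | Estimation | $O(N/\log N)$ |
| Any method (Theorem 3) | Testing | $\Omega(\min\{k^{2/3},N/\log N\})$ |

Take $k=m$. For $B\le m^{1/3}/\log m$ the complexity is $\Theta(m^{2/3})$, so a block is worth only a constant number of random items. For larger $B$ it is $\Theta(N/\log N)$. In that range, testing exact equality is as hard as estimating the distance, whereas the two tasks are polynomially separated under i.i.d. sampling.

### 3.4 Discussion

1. **Dependence on accuracy.** Under the conditions of Theorem 3, if $k^{2/3}/\varepsilon^{4/3}\le N/\log N$, then Algorithm 1 is optimal in $\varepsilon$ as well. We do not determine how the $N/\log N$ term depends on $\varepsilon$ as $\varepsilon\to0$.
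2. **Independence testing.** Label the items of $X$ by $0$ and those of $Y$ by $1$, and concatenate the datasets. The joint distribution is at distance $d_{\rm TV}(p,q)/2$ from the product of its marginals. The lower bound therefore also applies to testing whether a binary label is independent of a feature.

## Appendix A: Approximation

**Lemma 1.** *Let $\psi(y)=(1+y)\log(1+y)$ and $0<\varepsilon<1$. There are finitely many real weights $c_\lambda$, with $|\lambda|\le1/2$, such that*
$$\sum c_\lambda=\sum\lambda c_\lambda=0,\qquad \|c\|_1\le e^{C/\varepsilon},\qquad \sup_{|\tau|\le1}\Big||\tau|-\sum c_\lambda\psi(\lambda\tau)\Big|\le\frac\varepsilon2 .$$

*Proof.* By Bernstein's ellipse bound, a polynomial of degree $M$ bounded by $1$ on $[-1,1]$ has modulus at most $(|\zeta|+\sqrt{1+|\zeta|^2})^M\le e^{M|\zeta|}$ at any complex $\zeta$.

Jackson's theorem gives an even polynomial $P=\sum P_j\tau^j$, with $P(0)=0$ and degree at most $D=\lceil C/\varepsilon\rceil$, within $\varepsilon/4$ of $|\tau|$. By Cauchy's estimate, $|P_j|\le2e^D$.

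On polynomials of degree at most $M\ge D$, consider the functional $\lambda^j\mapsto j(j-1)P_j$. If such a polynomial is bounded by $1$ on $[-1/2,1/2]$, its $j$-th coefficient is at most $8^je^{M/4}$ in absolute value, by Cauchy's estimate at radius $1/8$. So the functional has norm at most $e^{CD+M/4}$. By finite-dimensional duality, it is represented by finitely many weights $c_\lambda$ with $\|c\|_1\le e^{CD+M/4}$.

The functional vanishes on $1$ and $\lambda$. Since $\psi(y)=y+\sum_{j\ge2}(-y)^j/(j(j-1))$ and $P$ is even,
$$\Big|\sum c_\lambda\psi(\lambda\tau)-P(\tau)\Big|\le\|c\|_12^{-M}.$$
This is at most $\varepsilon/4$ when $M$ is a large constant multiple of $D$. ∎

**Lemma 2.** *For $0<\rho\le1/4$ and an integer $L\ge1$, there is $h:\mathbb N\to[-3^L,3^L]$ such that, for all $d\in\mathbb N$,*
$$\big|\mathbb E\,h(\mathrm{Bin}(d,\rho))-\mathbf 1\{d=0\}\big|\le e^{-\rho L}.$$

*Proof.* Let $a=1-\rho$ and $\Theta(\zeta)=\big(a(1-a\zeta)/(a-\zeta)\big)^L$. Define the real numbers
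$$h(j)=-\frac1{2\pi i}\oint_{|\zeta-a|=\rho}\Big(\frac{\zeta-a}\rho\Big)^j\Theta(\zeta)\frac{d\zeta}\zeta .$$
On this circle $|1-a\zeta|\le3\rho$ and $|\zeta|\ge1/2$, so $|h|\le3^L$.

Averaging over $j\sim\mathrm{Bin}(d,\rho)$ replaces the $j$-th power by $\zeta^d$. Since $\Theta(0)=1$, the residue theorem gives
$$\mathbb E\,h(\mathrm{Bin}(d,\rho))=\mathbf 1\{d=0\}-\frac1{2\pi i}\oint_{|\zeta|=1}\zeta^{d-1}\Theta(\zeta)\,d\zeta.$$
Finally, $|\Theta|=a^L$ on the unit circle. ∎

**Lemma 3.** *Let $K,r\ge1$ be integers and $\rho\le1/(30Kr)$. Let $\zeta$ be an element of a unital Banach algebra with $\|\zeta\|\le9\rho$ and $\|e^\zeta\|\le1$. Let $\mathcal T=\{2K\}\cup\{Kj^2:1\le j\le r\}$ and $\theta\in[-1/2,1/2]$. If $(\phi,\omega)$ is one of*
$$(\zeta,\ 1),\qquad(e^{\theta\zeta}-1,\ |\theta|),\qquad(e^{\theta\zeta}-1-\theta\zeta,\ \theta^2),$$
*then there are real $\nu_t$ with*
$$\Big\|\phi-\sum_{t\in\mathcal T}\nu_t(e^{t\zeta}-1)\Big\|\le Ce^{-r},\qquad\sum_{t\in\mathcal T}t|\nu_t|\le C\omega.$$
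*The constant $C$ does not depend on $K$ or $r$.*

*Proof.* Interpolate $F(t)=e^{t\zeta}$ at $\{0\}\cup\mathcal T$. The interpolant is $P(\theta)=1+\sum_{t\in\mathcal T}\ell_t(\theta)(e^{t\zeta}-1)$, where
$$\ell_t(\theta)=\frac{\theta A_t}{t}\prod_{t'\in\mathcal T\setminus\{t\}}\Big(1-\frac\theta{t'}\Big),\qquad A_t=\prod_{t'\in\mathcal T\setminus\{t\}}\Big(1-\frac t{t'}\Big)^{-1}.$$
We have
$$|A_{Kj^2}|=\frac{2(r!)^2}{(r-j)!(r+j)!}\cdot\frac1{|1-j^2/2|}\le\frac8{j^2},\qquad |A_{2K}|=\prod_{j\le r}|1-2/j^2|^{-1}\le C.$$
Thus $\sum|A_t|\le C$. The product in $\ell_t$ is $1+O(|\theta|)$, because $\sum1/t'\le C$. Hence the choices $\nu_t=\ell_t'(0)$, $\nu_t=\ell_t(\theta)$ and $\nu_t=\ell_t(\theta)-\theta\ell'_t(0)$ satisfy the second bound in the three cases.

For $t\ge-1$ we have $\|F(t)\|\le e^{9\rho}\le2$, by splitting off a nonnegative integer power of $e^\zeta$. The Hermite–Genocchi remainder formula gives
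$$\|F(\theta)-P(\theta)\|\le\frac{2(9\rho)^{r+2}}{(r+2)!}\,|\theta|\cdot CK^{r+1}(r!)^2\le C|\theta|(9\rho Kr)^r\le C|\theta|e^{-r}.$$
Dividing by $\theta$ and letting $\theta\to0$ gives $\|\zeta-P'(0)\|\le Ce^{-r}$. This proves the first bound in all three cases. ∎

**Lemma 4.** *For integers $0\le n\le n'$ with $n'\ge1$, and $\pi\le1/2$,*
$$\mathrm{Hel}^2(\mathrm{Bin}(n,\pi),\mathrm{Bin}(n',\pi))\le2\pi(n'-n)^2/n'.$$

*Proof.* Put $d=n'-n$. The likelihood ratio at $l\le n$ is $(1-\pi)^{-d}\prod_{i=n+1}^{n'}(1-l/i)$. By Jensen's inequality,
$$\mathrm{KL}\le d\log\frac{1-\pi n/n'}{1-\pi}\le\frac{\pi d^2}{(1-\pi)n'}.\qquad∎$$

## Appendix B: Proofs

### B.1 Proof of Theorem 2

Set $\rho=A'/(\varepsilon\log N)$ and $L=\lceil A/(\varepsilon\rho)\rceil$, where $A$ is a large constant and $A'$ is much larger. If $\rho>1/4$, read everything. Otherwise $1/\varepsilon\le(\log N)/(4A')$, so $N$ is large, and we run Algorithm 2 with Lemmas 1 and 2.

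Let $f_{ti}$ be the fraction of block $t$ occupied by symbol $i$. Put
$$\mu_i=\sum_tf_{ti},\qquad\delta_i=\sum_t\chi_tf_{ti},\qquad y_{i\lambda}=\mu_i+\lambda\delta_i.$$
Then $\sum_i\mu_i=2N$ and $d_{\rm TV}(p,q)=\sum_i|\delta_i|/(2N)$. Symbols with $\mu_i=0$ contribute nothing.

**Bias.** We use the identity
$$y\log y=\int_0^\infty\big(e^{-zy}-1+y(1-e^{-z})\big)\frac{dz}{z^2}.$$
Since $\sum c_\lambda=\sum c_\lambda y_{i\lambda}=0$, it gives
$$\int_0^\infty\sum_\lambda c_\lambda e^{-zy_{i\lambda}}\frac{dz}{z^2}=\mu_i\sum_\lambda c_\lambda\psi(\lambda\delta_i/\mu_i).\tag{1}$$
By Lemma 1 this is within $\varepsilon\mu_i/2$ of $|\delta_i|$.

Imagine resampling all $2N$ blocks, and let $V$ be the number that retain symbol $i$. Then $\Pr(V=0)=e^{-zy_{i\lambda}}$, and $U_i\sim\mathrm{Bin}(V,\rho)$ given $V$. Lemma 2 yields
$$\mathbb E\,G_i(z,\lambda)=e^{-zy_{i\lambda}}+\mathbb E\,\xi(V)$$
for a fixed function $\xi$ with $|\xi|\le e^{-\rho L}$.

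For $z\mu_i\le1$ we have $\Pr(V\ge2)\le C(z\mu_i)^2$. Consequently,
$$\mathbb E\,\xi(V)=\xi(0)+(\xi(1)-\xi(0))zy_{i\lambda}+O\big(e^{-\rho L}(z\mu_i)^2\big).$$
The first two terms vanish when summed against $c_\lambda$. So for every $z$,
$$\Big|\sum_\lambda c_\lambda\mathbb E\,\xi(V)\Big|\le C\|c\|_1e^{-\rho L}\min\{1,(z\mu_i)^2\}.$$
The integral of this bound against $dz/z^2$ is at most $C\|c\|_1e^{-\rho L}\mu_i\le\varepsilon\mu_i/4$, for large $A$. With (1), the bias of $\widehat d$ is at most $3\varepsilon/4$.

**Variance.** Adding block $t$ to the buffer changes $G_i(z,\lambda)$ by
$$\big(1-e^{-z(1+\lambda\chi_t)f_{ti}}\big)\,\mathbb E[h(U'+1)-h(U')],$$
where $U'$ counts the other buffered blocks that retain $i$. For $z\mu_i\le1$ this equals
$$z(1+\lambda\chi_t)f_{ti}(h(1)-h(0))+O(3^Lz^2f_{ti}\mu_i).$$
The first term again vanishes against $c_\lambda$. For all $z$, the change in $\sum c_\lambda G_i$ is therefore at most
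$$C\|c\|_13^L\min\{1,zf_{ti}\}\min\{1,z\mu_i\}.$$
The empty buffer gives integrand zero, so this also shows that the integrals converge. Integrating and summing over $i$, the change in $2N\widehat d$ is at most
$$C\|c\|_13^L\sum_{i:f_{ti}>0}f_{ti}\log\frac{e\mu_i}{f_{ti}}\le C\|c\|_13^L\log(2eN).$$
The last step is Jensen's inequality with $\sum_if_{ti}=1$.

For large $A'$ we have $\|c\|_13^L\le3N^{1/10}$. The Efron–Stein inequality gives
$$\mathrm{Var}(\widehat d)\le CN^{-4/5}\log^2N\le\varepsilon^2/160.$$
By Chebyshev's inequality the error exceeds $\varepsilon$ with probability at most $1/10$. Abort if more than $20\rho N$ blocks are selected, which has probability at most $1/10$. ∎

### B.2 Proof of Theorem 3

We first prove the following special case.

**Proposition 5.** *There are absolute constants $\varepsilon_1,N_0,C_1$ with the following property. Suppose $N\ge N_0$, $B=2^J$ with $2\le B\le N$, $\varepsilon\le\varepsilon_1$, and $k\ge C_1(\varepsilon m+(m/\varepsilon)^{2/3})$. Then*
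$$Q(N,B,k,\varepsilon)\ge c\min\{(m/\varepsilon)^{2/3},N/\log N\}.$$

Throughout, $r=\lceil6\log N\rceil$ and $\rho\le1/(30Kr)$. The integer $K$ is an absolute constant chosen in Lemma 7. Until that choice, constants $C$ do not depend on $K$.

#### B.2.1 Runs and types

For $0\le j\le J$, a *run of level $j$* consists of $2^j$ copies of one symbol. Runs of even level go to $X$ and runs of odd level go to $Y$. Set $w_j=(-2)^j$.

A symbol has *type* $n\in\mathbb N^{J+1}$ if it has $n_j$ runs of level $j$. Its *mass* is $|n|=\sum_j2^jn_j$. It is *balanced* if $\sum_jw_jn_j=0$, meaning that it occurs equally often in $X$ and $Y$. Write $\mathbf e_j$ for the unit vectors. The type $\kappa_i=2\mathbf e_i+\mathbf e_{i+1}$ is balanced and has mass $4\cdot2^i$.

The *ideal sample* retains each run independently with probability $\rho$. The retained counts of a symbol of type $n$ have generating function
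$$E(n)=\prod_jx_j^{n_j},\qquad x_j=1-\rho+\rho u_j.$$
We work in the Banach algebra of real power series in $u_0,\dots,u_J$, normed by the sum of the absolute values of the coefficients. There $\|E(n)\|=1$ and $\|\log x_j\|\le3\rho$. Define
$$g_j=\frac{\log x_j}{w_j},\qquad R_j(s)=e^{sg_j}-1-sg_j,\qquad\zeta_i=2\log x_i+\log x_{i+1}.$$
Then $e^{\zeta_i}=E(\kappa_i)$, $\|\zeta_i\|\le9\rho$ and $\|g_j\|\le1$. Also $\|R_j(s)\|\le1$ for $|s|\le2^j$.

The definitions give
$$g_i-g_{i+1}=\frac{\zeta_i}{2w_i},\qquad -w_jg_j=-x_j+1+R_j(w_j).\tag{2}$$
With $\theta=s/(2w_i)$, the first identity implies
$$R_i(s)=e^{\theta\zeta_i}R_{i+1}(s)+(e^{\theta\zeta_i}-1-\theta\zeta_i)+s(e^{\theta\zeta_i}-1)g_{i+1}.\tag{3}$$

#### B.2.2 The cost of hiding a discrepancy

Let $\ell_*=\lceil J/2\rceil$ and $\mathcal S=\{w_0,\dots,w_{\ell_*}\}$. Every $s\in\mathcal S$ satisfies $|s|\le B$ and $s^2\le2B$. A *representation* of a series $f$ is an identity, with finite sums,
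$$f=-\sum_n\alpha_nE(n)+\sum_{n\text{ balanced}}\beta_nE(n)+\sum_{n\text{ balanced},\,s\in\mathcal S}\gamma_{n,s}E(n)R_J(s)+\xi.\tag{4}$$
Here $\alpha_n\ge0$, the coefficients $\beta,\gamma$ are real, and $\xi$ is any series. Its cost is
$$\sum\alpha_n|n|+\sum|\beta_n||n|+\sum|\gamma_{n,s}|s^2(1+|n|/B)+N^3\|\xi\|.$$
Let $\mathrm{cost}(f)$ be the infimum over representations. It is subadditive and positively homogeneous, and $\mathrm{cost}(f)\le N^3\|f\|$. The sign restriction on $\alpha$ will ensure that unbalanced symbols occur only under the alternative.

Write $f\preceq(a,b)$ if
$$\mathrm{cost}(\pm E(n)f)\le a+b|n|\quad\text{for both signs and every balanced }n.$$
These bounds add under sums and scale by absolute values. Directly from (4),
$$1\preceq(0,1),\qquad R_J(s)\preceq(s^2,s^2/B)\quad(s\in\mathcal S).\tag{5}$$

**Lemma 6.** *Suppose $f\preceq(a,b)$ and $\|f\|\le1$. For $(\phi,\omega)$ as in Lemma 3, with $\zeta=\zeta_i$,*
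$$\phi f\preceq\big(C\omega(a/K+2^ib)+CN^{-3},\ \ C\omega b/K\big).$$

*Proof.* We have $E(n)e^{t\zeta_i}=E(n+t\kappa_i)$, and $n+t\kappa_i$ is balanced whenever $n$ is. Lemma 3 therefore gives
$$\mathrm{cost}(\pm E(n)\phi f)\le\sum_t|\nu_t|\big(2a+2b|n|+4\cdot2^itb\big)+CN^3e^{-r}.$$
Now use $\sum t|\nu_t|\le C\omega$ and $t\ge K$. ∎

**Lemma 7.** *For a suitable absolute $K$, there is an absolute $C_0$ with $\mathrm{cost}(2x_0+x_1)<C_0$.*

*Proof.* Let $H$ be the least number at least $1$ such that
$$R_\ell(w_\ell)\preceq(HK4^\ell,H)\qquad\text{for all }\ell\le\ell_*.$$
It is finite because $\mathrm{cost}(f)\le N^3\|f\|$. We show that $H\le C+CH/K$.

**(i) First-order terms.** Let $1\le d\le\ell_*$, $\eta=2^d$, and $d\le j\le\min\{2d,J\}$. We claim that
$$g_j\preceq(CHK\eta,\ CH/\eta).\tag{6}$$
For $d'\in\{d-1,d\}$ and balanced $n$, the second identity in (2) gives
$$\mathrm{cost}(-w_{d'}g_{d'}E(n))\le(|n|+2^{d'})+|n|+H(K4^{d'}+|n|).$$
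The weights $w_{d-1}$ and $w_d$ have opposite signs. So for each sign there is a choice of $d'$ with
$$\mathrm{cost}(\pm g_{d'}E(n))\le CH(K\eta+|n|/\eta).$$
Lemma 6 with $f=1$ gives $\zeta_i/(2w_i)\preceq(C,C2^{-i})$. Summing over $d'\le i<j$ gives $g_j-g_{d'}\preceq(C(d+1),C/\eta)$. This proves (6).

**(ii) Second-order terms.** Fix $\ell\le\ell_*$, and put $s=w_\ell$ and $\sigma=2^\ell$. We construct bounds $R_i(s)\preceq(a_i,b_i)$ for $i=J,J-1,\dots,\ell$. By (5) we may start with $(a_J,b_J)=(\sigma^2,\sigma^2/B)$.

For $\ell\le i<J$, set $v=2^i$, $d=\max\{\ell,\lceil(i+1)/2\rceil\}$ and $\eta=2^d$. Then (6) applies to $g_{i+1}$, and
$$\max\{\sigma,\sqrt v\}\le\eta\le2\max\{\sigma,\sqrt v\}.$$
In (3) we have $|\theta|=\sigma/(2v)\le1/2$. Lemma 6 gives the following bounds, up to an additive $C\sigma N^{-3}$ in each first coordinate:
$$\begin{aligned}
(e^{\theta\zeta_i}-1)R_{i+1}(s)&\preceq C\big(\sigma a_{i+1}/v+\sigma b_{i+1},\ \ \sigma b_{i+1}/v\big),\\
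e^{\theta\zeta_i}-1-\theta\zeta_i&\preceq C\big(\sigma^2/v,\ \ \sigma^2/(Kv^2)\big),\\
s(e^{\theta\zeta_i}-1)g_{i+1}&\preceq CH\big(\sigma^2(\eta/v+1/\eta),\ \ \sigma^2/(Kv\eta)\big).
\end{aligned}$$
Since $\sigma\le v$ and $\sigma\le\eta\le N$, we may take
$$\begin{aligned}
b_i&=(1+C\sigma/v)\,b_{i+1}+CH\sigma/(Kv),\\
a_i&=(1+C\sigma/v)\,a_{i+1}+C\sigma b_{i+1}+CH\sigma^2(\eta/v+1/\eta).
\end{aligned}$$
The product of the factors $1+C\sigma/v$ over $i\ge\ell$ is bounded. Hence
$$b_i\le C\sigma^2/B+CH\sigma/(K2^i).$$
Using $\sigma J/B\le\sqrt2\,J2^{-J/2}\le C$, we get $\sum_i\sigma b_{i+1}\le CH\sigma^2$. Also $\sum_{i\ge\ell}(\eta/v+1/\eta)\le C$, by comparison with geometric series. It follows that
$$a_\ell\le CH4^\ell,\qquad b_\ell\le C+CH/K.$$
By minimality, $H\le C+CH/K$. Choosing $K\ge2C$ gives $H\le2C$.

Finally,
$$2x_0+x_1=3+\zeta_0+2R_0(w_0)+R_1(w_1),$$
and each term on the right has bounded cost. ∎

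#### B.2.3 Two priors

Choose small absolute constants $c_1$ and then $c_2$, and set
$$\rho=c_2\min\Big\{\frac{(m/\varepsilon)^{2/3}}N,\frac1{\log N}\Big\},\quad\Delta=\varepsilon m+1000,\quad\Lambda=c_1\rho N,\quad D=\lceil1/\rho\rceil.$$
For small $c_2$ and large $N$, we have $c_2N^{-1/3}\le\rho\le1/(30Kr)$.

Fix a representation (4) of $2x_0+x_1$ with cost at most $C_0$. Write $\beta=\beta^+-\beta^-$, and let $[n]$ denote the unit mass at type $n$. Define nonnegative measures on types by
$$\begin{aligned}
\Gamma&=\Lambda\sum_{n,s}|\gamma_{n,s}|s^2\,[n+D\kappa_{J-1}],\\
\Pi_0&=\Delta\beta^++\Gamma,\\
\Pi_1&=\Delta\big(2[\mathbf e_0]+[\mathbf e_1]+\alpha+\beta^-\big)+\Gamma.
\end{aligned}$$
Under prior $a\in\{0,1\}$, create an independent $\mathrm{Poi}(\Pi_a(n))$ number of symbols of each nonzero type $n$. Call the result a *population*.

Under prior $0$, every symbol is balanced. Under prior $1$, at least $\varepsilon m$ symbols have type $\mathbf e_0$ with probability at least $0.998$, by Chebyshev's inequality.

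Under either prior, the expected total mass is at most
$$(4+C_0)\Delta+2DB\Lambda C_0\le m/4000,$$
provided $\varepsilon_1,c_1$ are small and $N_0$ is large. The expected number of symbols is at most $(3+C_0)\Delta+C_0\Lambda$. Call a population *admissible* if its mass is at most $m/4$ and it has fewer than $k$ symbols. For large $C_1$, Markov's inequality shows that this has probability at least $0.998$.

The *fingerprint* of the ideal sample records, for each $o\ne0$, the number of symbols whose retained count vector is $o$.

**Lemma 8.** *For small $c_2$ and large $N_0$, the fingerprint distributions under the two priors are within total variation distance $0.05$.*

*Proof.* The fingerprint entries are independent Poisson variables. Their means $\mu_a(o)$ are the coefficients of $\sum_n\Pi_a(n)E(n)$. By (4), the difference $\mu_1-\mu_0$ has generating function
$$\Delta\sum_{n,s}\gamma_{n,s}E(n)R_J(s)+\Delta\xi.\tag{7}$$

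Let $R_{s,l}$ be the coefficient of $u_J^l$ in $R_J(s)$. Cauchy's estimates on $|u_J|=1$ and $|u_J|=1/(4\rho)$ give
$$|R_{s,l}|\le(s/B)^2(4\rho)^{\max\{l,2\}}.$$
Split (7) as $d_1+d_2$, where $d_1$ consists of the terms of the first sum with $l\le r$. Since $\Delta\le N^2$,
$$\|d_2\|\le C\Delta(N^{-3}+e^{-r})\le C/N.$$

For $l\le r\le D$, the coefficient of the monomial $u_J^l$ in $E(D\kappa_{J-1})$ is
$$\pi_l=\binom Dl\rho^l(1-\rho)^{3D-l}\ge c\,l^{-l},$$
where $0^0=1$. Since $16\rho^2r\le1/2$, it follows that
$$\sum_{l\le r}R_{s,l}^2/\pi_l\le Cs^4\rho^4/B^4.$$

Write $E(n)_o$ for a coefficient of $E(n)$, taken to be zero if $o$ has a negative entry. Then
$$d_1(o)=\Delta\sum_{n,s,\,l\le r}\gamma_{n,s}R_{s,l}E(n)_{o-l\mathbf e_J},\qquad
\mu_0(o)\ge\Lambda\sum_{n,s,\,l\le r}|\gamma_{n,s}|s^2\pi_lE(n)_{o-l\mathbf e_J}.$$
Apply Cauchy–Schwarz for each $o$ and sum, with $0/0=0$:
$$\sum_o\frac{d_1(o)^2}{\mu_0(o)}\le\frac{\Delta^2}\Lambda\sum_{n,s}\frac{|\gamma_{n,s}|}{s^2}\sum_{l\le r}\frac{R_{s,l}^2}{\pi_l}\le\frac{C\Delta^2\rho^4}{\Lambda B^4}\le\frac{C\varepsilon^2(\rho N)^3}{m^2}+\frac CN .$$
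This is at most $Cc_2^3+C/N$.

For products of Poisson laws, squared total variation is at most $\sum_o(\sqrt{\mu_1(o)}-\sqrt{\mu_0(o)})^2$. Each summand is bounded by both $(\mu_1-\mu_0)^2/\mu_0$ and $|\mu_1-\mu_0|$, and hence by $4d_1(o)^2/\mu_0(o)+2|d_2(o)|$. The lemma follows. ∎

#### B.2.4 Packing the runs into blocks

Given an admissible population, assign its symbols distinct uniformly random labels from $[k-1]$. Use $k$ as a filler symbol. Put $B_j=B/2^j$, and do the following at each level $j$.

1. Add $\lceil\sqrt N\rceil B_j$ filler runs, and let $M_j$ be the resulting number of runs.
2. Order these runs uniformly at random.
3. Cut them into $N_j=\lfloor M_j/B_j\rfloor$ full blocks and one leftover block padded with filler.

Complete each dataset to $N$ blocks using *blank* blocks of filler. Since $J\le\log_2N$, each dataset has at least $N/2$ blank blocks. Finally, permute the blocks of each dataset uniformly.

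Under prior $0$ all nonfiller symbols are balanced. The datasets have equal size, so the filler is balanced too, and $p=q$. Under prior $1$, the presence of $\varepsilon m$ symbols of type $\mathbf e_0$ implies $d_{\rm TV}(p,q)\ge\varepsilon$.

**Lemma 9.** *For a small absolute $c_3$, the view of any tester making at most $c_3\rho N/2$ reads can be simulated from the fingerprint alone. For each admissible population, the total variation error is at most $0.05$.*

*Proof.* All $o(1)$ terms below refer to $N\to\infty$ and are uniform in the other parameters.

Because the blocks are uniformly permuted, the new blocks read from a dataset form a uniform sequence without replacement, whatever addresses the tester chooses. It therefore suffices to simulate a sample that contains each block independently with probability $\rho_0=c_3\rho$. With probability $1-o(1)$, this sample has at least $\rho_0N/2$ blocks from each dataset.

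The sample contains a leftover block with probability at most $(J+1)\rho_0\le Cc_3$. Apart from leftover blocks, it is generated as follows. Draw independent counts $Z_j\sim\mathrm{Bin}(N_j,\rho_0)$, and two binomial counts of blank blocks. Then take a uniformly random ordered list of $Z_jB_j$ runs from each level.

The simulator labels the symbols of the fingerprint at random and samples the added filler runs at rate $\rho$ itself. It now holds $S_j\sim\mathrm{Bin}(M_j,\rho)$ runs of level $j$. It estimates $N_j$ by
$$\widehat N_j=\lfloor S_j/(\rho B_j)\rfloor.$$
It estimates each dataset's number of blank blocks by $\max\{0,N-\sum(\widehat N_j+1)\}$, summing over that dataset's levels. It draws the binomial counts from these estimates, obtaining $\widehat Z_j$, and lists $\widehat Z_jB_j$ of its level-$j$ runs uniformly at random. It fails if $\widehat Z_jB_j>S_j$ for some $j$.

Given $(S_j)$, the retained runs form independent uniform subsets of the levels. So, given equal counts and no failure, the real and simulated lists have the same law.

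Failure has probability $o(1)$. Indeed, the filler runs and a Chernoff bound give $S_j/B_j\ge\rho\sqrt N/2\ge cN^{1/6}$ for all $j$ with probability $1-o(1)$. Since $\mathbb E[\widehat Z_j\mid S_j]\le c_3S_j/B_j$, a second Chernoff bound applies.

It remains to compare the counts. As $N_j\ge\max\{1,M_j/(2B_j)\}$,
$$\frac{\mathbb E(\widehat N_j-N_j)^2}{N_j}\le\frac{2M_j/(\rho B_j^2)+2}{N_j}\le\frac4{\rho B_j}+2 .$$
By independence of the $S_j$, each estimated number of blank blocks has mean squared error at most
$$2\sum_j\frac{M_j}{\rho B_j^2}+2(J+1)^2\le\frac{CN}\rho,$$
while the true number is at least $N/2$.

Now apply Lemma 4 and $\sum_j1/B_j\le2$. The expected squared Hellinger distance between the two count vectors, given $(S_j)$, is at most
$$C\rho_0(1/\rho+J)\le Cc_3.$$
The total simulation error is at most $C\sqrt{c_3}+o(1)\le0.05$. ∎

**Proof of Proposition 5.** Suppose a tester makes at most $c_3\rho N/2$ reads. Compose it with the simulator, answering arbitrarily when the simulation cannot be carried out. The resulting fingerprint test accepts with probability at least $2/3-0.06$ under prior $0$, and at most $1/3+0.06$ under prior $1$. This contradicts Lemma 8. ∎

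#### B.2.5 General parameters

If $N'\le N$ and $B'\le B$, then
$$Q(N,B,k,\varepsilon)\ge Q(N',B',k,4\varepsilon).\tag{8}$$
To see this, repeat each item $\lfloor B/B'\rfloor$ times and each block $\lfloor N/N'\rfloor$ times, and pad both datasets with the same symbol. Equality is preserved, distance shrinks by a factor of at most $4$, and each new read needs at most one old read.

Let $\varepsilon_0=\varepsilon_1/4$ and assume the hypotheses of Theorem 3. For a small constant $c_4$, set
$$m_*=c_4k/\varepsilon\le NB,\qquad N'=\min\{N,\lfloor m_*/2\rfloor\}.$$
If $N'<N_0$, the minimum in the theorem is bounded by a constant, and it suffices that one read is necessary.

Otherwise let $B'\ge2$ be the largest power of two not exceeding $\min\{m_*/N',N',B\}$. Then $m'=N'B'$ satisfies
$$\tfrac14\min\{m_*,N'^2\}\le m'\le m_*.$$
Since $k\ge\varepsilon^{-4}$,
$$\varepsilon m'+(m'/\varepsilon)^{2/3}\le(c_4+c_4^{2/3})k.$$
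For small $c_4$, Proposition 5 therefore applies to $(N',B',k,4\varepsilon)$. With (8), it gives
$$Q(N,B,k,\varepsilon)\ge c\min\{(m_*/\varepsilon)^{2/3},\ N'/\log N'\}.$$
The first term equals $c_4^{2/3}k^{2/3}/\varepsilon^{4/3}$, so we are done if $N'=N$. If $N'=\lfloor m_*/2\rfloor$, then $m_*\ge c_4\varepsilon^{-5}$ implies
$$(m_*/\varepsilon)^{2/3}\le Cm_*^{4/5}\le CN'/\log N',$$
and the theorem follows in this case too. ∎
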